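\documentclass[11pt]{article}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tenT}{\mathcal{T}}
\newcommand{\matF}{\mathbf{F}}
\newcommand{\newF}{\widetilde{\mathbf{F}}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\dvol}{\mathsf{dvol}}
\newcommand{\head}[1]{\par\medskip\noindent{\it #1}: }

\begin{document}
\title{On Optimal TTM-Trees for Dense Tucker Decomposition:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The HOOI procedure for the Tucker decomposition multiplies an $N$-dimensional tensor along $N$
chains of modes, and TTM-trees describe how the chains can share their work. Chakaravarthy et al.\
showed that a tree with the fewest floating point operations can be found in time $O(4^N)$, counting
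arithmetic operations and table accesses at unit cost. Their proof begins by rebuilding an optimal
tree until it is binary. We give a proof with no such step, consisting of one decomposition of a
forest and a count. It applies to every real cost that depends only on the mode being multiplied and
the set of modes multiplied earlier, including costs for which no optimal tree is binary. In their
model of communication, the same argument finds a tree and a dynamic gridding scheme that together
minimize any nonnegative combination of load and volume, in time $O(4^N)$ times the number of valid
grids.
\end{abstract}

\section{Introduction}
The Tucker decomposition \cite{tucker} compresses a tensor into a small core and one factor matrix
per mode. It is commonly refined by higher order orthogonal iteration (HOOI) \cite{hooi}, whose work
on dense tensors lies mostly in tensor-times-matrix (TTM) products. These products commute, so there
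are many ways to order them and to reuse intermediate results. Each way is recorded by a
\emph{TTM-tree}. The main result of Chakaravarthy, Choi, Joseph, Liu, Murali, Sabharwal and Sreedhar
\cite{source} is that the cheapest TTM-tree for an $N$-dimensional tensor can be constructed in time
$O(4^N)$. Our objective is to prove this as directly as possible.

\subsection*{Prior Work}
\head{Optimal TTM-trees}
The proof in \cite{source} has two stages. The first shows that some optimal tree is binary. It
repeatedly moves subtrees and deletes nodes, and controls the cost by a case analysis that relies on
TTM products never enlarging a tensor. The second stage is a dynamic program over partitions of the
modes into three sets, with one rule for nodes having one child and another for nodes having two.

\head{Optimal dimension trees}
Kaya and U\c{c}ar \cite{ucar} organized the products by divide and conquer. Kaya and Robert
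\cite{kaya} gave an $O(3^N)$ algorithm for the best \emph{dimension tree}. Dimension trees are a
restricted class of TTM-trees, and optimizing over them does not yield the theorem of \cite{source}.
At the end of Section~\ref{sec:load} we give a five-dimensional instance on which none of them is
optimal.

\head{Communication volume}
Austin, Ballard and Kolda \cite{austin} distribute the tensors over a grid of processors. In
\cite{source} the grid may change from node to node, and the grids are optimized by a second dynamic
program once the tree has been fixed.

\subsection*{Our Contributions}
\begin{itemize}
\item
{\it A proof without restructuring:}
We prove the $O(4^N)$ bound over all TTM-trees (Theorem~\ref{thm:main}) with the first stage removed
altogether. A dynamic program needs to break a solution into two smaller ones, but this does not
require a binary tree: any forest breaks into what lies below its first root and what lies beside it.
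The proof has a single case and compares no tree with a modified one.

\item
{\it General costs:}
The proof does not look at the cost formula. A product may have any real cost determined by its mode
and by the set of modes multiplied before it. At this level of generality the first stage of
\cite{source} is false.

\item
{\it Trees and grids together:}
In the communication model of \cite{source}, adding the grid as an index optimizes the tree and the
gridding scheme simultaneously (Theorem~\ref{thm:grid}).
\end{itemize}
For completeness we also include short proofs of the other two results of \cite{source}, the binary
property and optimal gridding of a fixed tree. Both follow the ideas given there, and the main proof
uses neither. We do not improve the bound $O(4^N)$, and our subproblems are those of \cite{source}.
What is new in Theorem~\ref{thm:main} is the shorter argument and its generality.

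\subsection*{Related Work}
The decomposition we use is the classical first-child, next-sibling description of a forest
\cite[Section 2.3.2]{knuth}. Recurrences that alternate between advancing along an edge and dividing
a set of targets go back to the Steiner tree algorithm of Dreyfus and Wagner \cite{dw} and the
send-and-split method \cite{emv}. Both our recurrence and that of \cite{source} are of this type.
Applied as a black box to the $2^N$ subsets of modes, with $N$ terminals, those algorithms give a
bound of $6^N$ up to polynomial factors. Dynamic programming over subsets is also used to order the
contractions of a tensor network \cite{pfeifer}. No result from these works is needed below.

\section{Tucker Decomposition}
Let $N\ge 2$ and $[N]=\{1,\ldots,N\}$. The input tensor $\tenT$ has size $L_1\times\cdots\times L_N$
and the core has size $K_1\times\cdots\times K_N$, where $1\le K_n\le L_n$. The factor matrix
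$\matF_n$ has size $L_n\times K_n$. A TTM along mode $n$ applies $\matF_n^T$ to each mode-$n$ fiber,
so the length of that mode changes from $L_n$ to $K_n$.

Products along different modes commute. Hence multiplying $\tenT$ along a set of modes $P$ gives a
well-defined tensor $\tenT[P]$, whose number of elements is
\[
  s(P)=\prod_{n\in P}K_n\prod_{n\notin P}L_n .
\]
A further TTM along a mode $n\notin P$ takes $K_n\,s(P)$ multiply-add operations. We use the form of
HOOI considered in \cite{source}: an iteration forms the $N$ tensors $\tenT[\,[N]\setminus\{q\}\,]$
from the current factor matrices, and the $q$th of them determines the new factor matrix $\newF_q$.

\section{Computational Load}
\label{sec:load}

\subsection{TTM-trees and Cost}
A \emph{TTM-tree} is a rooted tree with root labeled $\tenT$ and with $N$ leaves labeled
$\newF_1,\ldots,\newF_N$. The remaining nodes are \emph{internal} and are labeled by modes. The modes
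above the leaf $\newF_q$ must be those other than $q$, each occurring once. Here and below, ``above''
refers to proper ancestors.

An internal node with label $n$ and with the set $P$ of modes above it multiplies $\tenT[P]$ along
mode $n$. We charge it a weight $w(P,n)$, and $\cost(H)$ is the total weight of the internal nodes of
the tree $H$. The \emph{computational load} of \cite{source} is the case
\begin{equation}
\label{eq:flop}
  w(P,n)=K_n\,s(P),
\end{equation}
and these weights can be tabulated in time $O(N2^N)$. Running times count arithmetic operations,
comparisons, operations on sets of modes and table accesses at unit cost, as is implicit in
\cite{source}.

\subsection{Constructing Optimal Trees}

\begin{theorem}
\label{thm:main}
Given arbitrary real weights $w(P,n)$, for $P\subset[N]$ and $n\notin P$, a TTM-tree of minimum cost
can be constructed in time $O(4^N)$ and space $O(3^N)$. In particular, this holds for the
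computational load \eqref{eq:flop}.
\end{theorem}

\subsubsection*{Subproblems}
Let $P$ and $Q$ be disjoint sets of modes: $P$ has been multiplied already, and $Q$ lists the outputs
still wanted. A \emph{$(P,Q)$-forest} is a rooted forest whose leaves are the $\newF_q$ with
$q\in Q$, one for each $q$. Its other nodes are labeled by modes, so that the modes above $\newF_q$
are those outside $P\cup\{q\}$, each occurring once. A node with label $n$ and with the set $S$ of
modes above it costs $w(P\cup S,n)$.

Let $f(P,Q)$ be the least cost of a $(P,Q)$-forest. Such forests exist, since we may take a separate
chain for each leaf. A TTM-tree without its root is exactly an $(\emptyset,[N])$-forest, so we seek
$f(\emptyset,[N])$. If $Q=\emptyset$ or $|P|=N-1$, the forest is empty or is a single leaf, and
$f(P,Q)=0$.

\subsubsection*{Recurrence Relation}
\begin{lemma}
\label{lem:rec}
If $Q\ne\emptyset$ and $|P|\le N-2$, then
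\begin{align}
  f(P,Q)&=\min_{\emptyset\ne A\subseteq Q}\ \bigl\{\,t(P,A)+f(P,Q\setminus A)\,\bigr\},
  \quad\text{where} \label{eq:f}\\
  t(P,A)&=\min_{n\notin P\cup A}\ \bigl\{\,w(P,n)+f(P\cup\{n\},A)\,\bigr\} \label{eq:t}
\end{align}
and a minimum over the empty set is $+\infty$.
\end{lemma}
\begin{proof}
Take any tree of a $(P,Q)$-forest, and let $A\neq\emptyset$ index its leaves. Since $|P|\le N-2$, its
top node is labeled by a mode $n$. This mode lies above all those leaves, so $n\notin P\cup A$. The
forest consists of this node, a $(P\cup\{n\},A)$-forest below it, and a $(P,Q\setminus A)$-forest
beside it. Conversely, for any nonempty $A\subseteq Q$ and any $n\notin P\cup A$, any two such
forests fit together in this way into a $(P,Q)$-forest. Its cost is $w(P,n)$ plus the costs of the
two forests. Minimizing over the two forests, $n$ and $A$ gives the formula.
\end{proof}

\subsubsection*{Algorithm and Running Time Analysis}
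Visit the $3^N$ disjoint pairs $(P,Q)$ in increasing order of $|Q|-|P|$. At each pair that is not a
base case, compute $t(P,Q)$ and then $f(P,Q)$. All the entries they require are available by then.

A term of \eqref{eq:f} is specified by the three disjoint sets $P$, $A$ and $Q\setminus A$, so there
are at most $4^N$ such terms in all. A term of \eqref{eq:t} is specified by $n$ and two disjoint
subsets of $[N]\setminus\{n\}$, so there are at most $N3^{N-1}\le(3+1)^N$ of these. Each term takes
constant time. Storing a minimizer with each entry and following the minimizers from
$(\emptyset,[N])$ produces the tree. This proves Theorem~\ref{thm:main}. \qed

\subsection{Remarks}
The proof is now complete. The remarks below relate it to the earlier work.

\head{The recurrence of \cite{source}}
That recurrence carries a third set $R=[N]\setminus(P\cup Q)$. When $Q$ is split into $Q_1$ and
$Q_2$, the printed subproblems $(P,Q_i,R)$ should be read as $(P,Q_1,R\cup Q_2)$ and
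$(P,Q_2,R\cup Q_1)$. With this reading it computes the same values $f(P,Q)$.

\head{Binary trees}
For general weights there may be no binary optimum. Let $N=3$, give weight $0$ to $(\{1\},2)$,
$(\{2\},3)$, $(\{3\},1)$ and to each $(\emptyset,n)$, and give weight $1$ to the other pairs. A tree
has cost $0$ exactly when its three paths read $12$, $23$ and $31$, and then its root has three
children.

For the computational load, the tree we construct is automatically binary. This follows from the
exchange used in \cite[Lemma 3.1]{source}. The exchange saves cost strictly, so it need not be
repeated.

\begin{proposition}
Under the weights \eqref{eq:flop}, every optimal TTM-tree is binary.
\end{proposition}
\begin{proof}
A leaf has no sibling, because the $N-1$ modes above it exclude every other leaf from below its
parent. Let $v$ be an internal node with label $n$. It suffices to show that every sibling of $v$
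lies above $\newF_n$. If a sibling $v'$ does not, each path from $v'$ to a leaf contains exactly one
node labeled $n$. Hang $v'$ under $v$ and splice these nodes out. This gives a TTM-tree that has lost
at least one node of positive weight. The set of modes above any surviving node is unchanged or has
gained $n$, which cannot raise its weight as $K_n\le L_n$. This contradicts optimality.
\end{proof}

\head{Dimension trees}
In a dimension tree, a tensor is shared by several branches only after it has been multiplied along
every mode whose output is computed elsewhere. Thus, at a node with two or more children, each mode
either occurs at or above the node or has its leaf below the node. Then $Q$ determines $P$ at such
nodes, and $2^N$ subproblems suffice. It is remarked in \cite{source}, without an instance, that
postponing a shared product can pay. Here is an instance.

Let $\tenT$ have size $3\times3\times3\times3\times100$ and let the core have size
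$1\times1\times1\times1\times100$. Measure the load in units of $100$. A node with $j$ of the modes
$1,\ldots,4$ above it costs $100\cdot3^{4-j}$ if its label is $5$, and $3^{4-j}$ otherwise. The paths
$3425$, $3415$, $1245$, $1235$ and $1234$, with common prefixes merged, form a TTM-tree of cost
\[
  2\cdot81+2\cdot27+4\cdot9+3+4\cdot300=1455 .
\]
Now take any dimension tree. A node labeled $5$ lies above at most $4-j$ of the leaves
$\newF_1,\ldots,\newF_4$. It therefore costs at least $300$ per leaf, and at least a further $300$ if
$j\le2$. So either the tree costs at least $1500$, or mode $5$ comes last on all four of these paths
and contributes $1200$.

In the latter case, every node with two or more children lies on the path to $\newF_5$. For
$d=1,2,3$, consider the leaves of the first $d$ modes on that path. Their ancestors at depth $d$ lie
off the path, and so are distinct. Hence there are at least $d+1$ nodes at depth $d$, and the cost is
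at least $1200+2\cdot81+3\cdot27+4\cdot9=1479$. In neither case is the dimension tree optimal.

\section{Communication Volume}

\subsection{Distributed Setup}
We adopt the model of \cite{austin,source}. With $p$ processors, a \emph{valid grid} is a tuple
$g=(g_1,\ldots,g_N)$ of positive integers with product $p$ and with $g_n\le K_n$ for all $n$. Let $G$
be the set of valid grids, assumed nonempty and given as a list.

A \emph{dynamic grid scheme} $\pi$ for a tree $H$ assigns a grid in $G$ to the root and to each
internal node. Consider an internal node $u$ with label $n$, grid $g$, and the set $P$ of modes above
it. Its TTM communicates
\[
  \vol(u,g)=(g_n-1)\,s(P\cup\{n\})
\]
elements. If $g$ differs from the grid of its parent, regridding communicates another $s(P)$
elements. The total over all internal nodes is the volume $\dvol(H,\pi)$.

\subsection{Optimal Dynamic Gridding Scheme}
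Part (a) below is from \cite{source}. We have not seen part (b) stated before.

\begin{theorem}
\label{thm:grid}
In the above model:
\begin{enumerate}
\item[(a)] For a given TTM-tree $H$ with $|H|$ nodes, a scheme of minimum volume can be found in time
$O(|H|\,|G|)$.
\item[(b)] For given $\alpha,\beta\ge0$, a TTM-tree $H$ and a scheme $\pi$ minimizing
$\alpha\,\cost(H)+\beta\,\dvol(H,\pi)$ can be found in time $O(4^N|G|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $u$ be the root or an internal node, let $s_u$ be the size of its output, and put
$\vol(u,g)=0$ at the root. Let $D(u,g)$ be the least volume of the TTM at $u$ together with all
communication below $u$, given that $u$ has grid $g$. The children of $u$ choose independently
whether to keep $g$ or to pay $s_u$ for a new grid. Summing over the internal children $v$,
\[
  D(u,g)=\vol(u,g)+\sum_{v}\min\Bigl\{D(v,g),\ s_u+\min_{g'\in G}D(v,g')\Bigr\}.
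\]
Allowing $g'=g$ is harmless since $s_u\ge0$. Evaluate this from the bottom up, computing the minimum
over $g'$ once per node, and minimize over $g$ at the root. This takes time $O(|H|\,|G|)$.

(b) Let $f(P,Q,g)$ be the least value of the objective over $(P,Q)$-forests with grids on their
non-leaf nodes, given that $\tenT[P]$ is supplied in grid $g$. The base cases are again $0$. In the
decomposition of Lemma~\ref{lem:rec}, the top node either keeps $g$ or pays $\beta s(P)$ for a new
grid. The forest below it receives the grid of that node, and the forest beside it still receives
$g$. Therefore
\begin{align*}
  f(P,Q,g)&=\min_{\emptyset\ne A\subseteq Q}\Bigl\{\min\bigl\{t(P,A,g),\
            \beta s(P)+\min_{g'\in G}t(P,A,g')\bigr\}+f(P,Q\setminus A,g)\Bigr\},\\
  t(P,A,g)&=\min_{n\notin P\cup A}\bigl\{\alpha\,w(P,n)+\beta(g_n-1)\,s(P\cup\{n\})
            +f(P\cup\{n\},A,g)\bigr\}.
\end{align*}
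Visit the pairs in the same order as before. At each pair, compute $t$ for all grids, then its
minimum over the grids, and then $f$. The earlier count is multiplied by $|G|$, and the optimum is
$\min_g f(\emptyset,[N],g)$.

In both parts, stored minimizers give the solution itself.
\end{proof}

In part (a), the minimum over $g'$ includes the TTM volume of the node being regridded. That term is
needed, and it is missing from the rule for choosing the new grid printed in
\cite[Section 4.4]{source}.

\section{Conclusions}
Constructing an optimal TTM-tree in time $O(4^N)$ requires no knowledge of the shape of optimal trees
and no property of the weights. It rests on separating one tree from a forest, and the same step lets
the grids be chosen along with the tree. We leave open whether the product form of the weights
\eqref{eq:flop} allows an $O(3^N)$ algorithm over all TTM-trees.

\end{document}
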